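# Feature Qualification by Sigmoid Nets with Free Weights: A Pointwise Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse theorem reads the smoothness of a target function from its rate of approximation. For sigmoid nets, such theorems have been available for constructed operators, whose inner weights are fixed in advance. This paper treats nets whose weights depend freely on the target. The main result is a pointwise Bernstein inequality for sums of logistic neurons. It does not depend on the size of the outer weights or on the spacing of the centers, and the gaps between distinct slopes enter only through a logarithm. For floating-point slopes of unbounded magnitude, we deduce that the power rates of nonlinear sigmoid approximation on the line are characterized by Besov smoothness, up to an arbitrarily small change of the indices. This holds for every order of smoothness, and it gives an inverse theorem for deep radial nets with a free second layer.

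## 1. Introduction

Cao and Lin [2] ask which features of a target can be read from the rate at which a sigmoid net approximates it. They construct a linear operator with two hidden layers whose error detects radialness and Hölder smoothness of order at most one. Their argument reduces to a Bernstein inequality for a univariate net with one slope and equally spaced centers, in the line of [11]. A trained net has neither property. One would like to know whether its error still says something about the target.

This is the inverse problem for nonlinear network approximation, which DeVore, Hanin and Petrova [3] identify as a large gap in the theory. Three facts indicate what to expect.

- Inverse theorems are known for free-knot splines [10] and rational functions [9], and they lead to Besov spaces of low integrability.
- Nets with piecewise polynomial activation inherit such theorems, because their pieces can be counted [5].
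- Recent inverse theorems for other network classes concern linearized nets, with prescribed inner weights [6, 7].

A sigmoid net has no pieces to count. If all its slopes are equal, it is a rational function of one exponential, but this is no longer true for incommensurable slopes. Its outer weights can be arbitrarily large and cancel almost completely, so its neurons cannot be estimated one at a time.

We show that such cancellation creates at most logarithmically more oscillation than the number of neurons suggests. If $N$ has $n$ neurons, and $z_j$ is the lowest pole of the $j$-th neuron in the upper half-plane, then

$$
|N^{(r)}(x)|\le C_r\Big(\log\frac{2n}{\delta}\ \sum_{j=1}^n\frac1{|x-z_j|}\Big)^r\,\mathcal MN(x).
$$

Here $\delta$ is the least relative gap between distinct slopes, and $\mathcal M$ is the Hardy–Littlewood maximal operator. To our knowledge, this is the first Bernstein inequality of nearly linear order for sigmoid nets with target-dependent slopes and centers and unbounded outer weights.

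The form of the inequality is modeled on the pointwise inequalities for rational functions [1]. The proof borrows from Turán's method the idea of isolating a dominant group of terms at a cost exponential in their number (see [8]). The new difficulty is that every neuron has infinitely many poles, and that neurons occur at arbitrarily many scales. We handle both with one weight function on the upper half-plane.

Section 2 contains the definitions. The Bernstein inequalities are stated in Section 3, and their consequences in Section 4. Section 5 proves the central estimate, and Section 6 completes the proofs.

## 2. Sigmoid Nets: Free Weights and Smoothness

Let $\sigma(t)=1/(1+e^{-t})$, and let $I=\mathbb R$ or $I=[-1,1]$. A *net on $I$ with $n$ neurons* is a function

$$
N(x)=c_0+\sum_{j=1}^n c_j\,\sigma\big(a_j(x-b_j)\big),\qquad c_j\in\mathbb R,\quad a_j>0,\quad b_j\in I. \tag{2.1}
$$

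We call $a_j$ the slopes and $b_j$ the centers. When $I=[-1,1]$, we also require $a_j\ge1$. When $I=\mathbb R$, every logistic or tanh net with one hidden layer has the form (2.1).

**Definition 2.1.** Let $0<\delta\le1$. A net has *$\delta$-separated slopes* if $a_j>a_k$ implies $a_j\ge(1+\delta)a_k$.

Equal slopes are allowed, and the centers may be arbitrarily close. A *$\kappa$-bit number* is a number $m2^e$ with integers $1\le m<2^\kappa$ and $e\in\mathbb Z$. Slopes of this form are $2^{-\kappa}$-separated.

**Definition 2.2.** Fix a nondecreasing sequence of positive integers $\kappa_n$. Let $\mathcal S_n(I)$ be the set of nets on $I$ with at most $n$ neurons and $\kappa_n$-bit slopes, and put

$$
E_n(f)_p=\inf_{N\in\mathcal S_n(I)}\|f-N\|_{L^p(I)}.
$$

For $s,\tau>0$ and $r=\lfloor s\rfloor+1$, we measure smoothness by the Besov seminorm of $B^s_{\tau,\infty}$,

$$
|f|_{s,\tau}=\sup_{0<u\le1}u^{-s}\|\Delta_u^rf\|_{L^\tau}.
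$$

The norm is taken over those $x$ for which $[x,x+ru]\subset I$. We write $\mathcal Mf$ for the maximal function of $f\mathbf 1_I$.

## 3. Bernstein Inequalities for Sigmoid Nets

Put $h_j=\pi/a_j$ and $z_j=b_j+ih_j$. The $j$-th neuron has its poles at $b_j+i(2l+1)h_j$, $l\in\mathbb Z$. Define

$$
\Lambda(z)=\sum_{j=1}^n\frac1{|z-\bar z_j|}+n\sum_{e\in\partial I}\frac1{|z-e|}.
$$

The second sum is empty when $I=\mathbb R$.

**Theorem 3.1.** *Let $N$ be a net on $I$ with $n$ neurons and $\delta$-separated slopes. For every integer $r\ge1$ and every interior point $x$ of $I$,*

$$
|N^{(r)}(x)|\le C_r\big(\log(2n/\delta)\,\Lambda(x)\big)^r\,\mathcal MN(x),
$$

*where $C_r$ depends only on $r$.*

The order in $n$ is correct up to the logarithm. For odd $n$, let $T_n$ be the Chebyshev polynomial and $F=T_n(2\sigma-1)$. This is a combination of $1,\sigma,\sigma',\dots,\sigma^{(n-1)}$. It is therefore a limit, with all derivatives, of nets on $\mathbb R$ with $n$ neurons of slope one whose centers tend to $0$. We have $|F|\le1$ and $|F'(0)|=n/2$, while $\Lambda(0)\to n/\pi$.

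Integration gives an inequality in which no weight appears except through $\delta$.

**Theorem 3.2.** *Let $1<p\le\infty$, $s>0$ and $1/\tau=s+1/p$. Every net on $I$ with $n$ neurons and $\delta$-separated slopes satisfies*

$$
|N|_{s,\tau}\le C_{s,p}\big(n\log(2n)\log(2n/\delta)\big)^s\,\|N\|_{L^p(I)}.
$$

## 4. Feature Qualification by Approximation Rates

The first consequence applies to any sequence of nets from $\mathcal S_n(I)$, however it was obtained.

**Theorem 4.1.** *Suppose that $\kappa_n=O(n^\gamma)$ for some $\gamma\ge0$. Let $1<p\le\infty$ and $f\in L^p(I)$. If $E_n(f)_p=O(n^{-\alpha})$, then*

$$
|f|_{s,\tau}<\infty\qquad\text{for all}\quad 0<s<\frac{\alpha}{1+\gamma},\quad \frac1\tau=s+\frac1p .
$$

For subpolynomial precision, which includes fixed and polylogarithmic precision, the smoothness found in this way accounts for the whole rate.

**Theorem 4.2.** *Suppose that $\kappa_n=n^{o(1)}$ and $I=\mathbb R$. Let $1<p\le\infty$ and $\alpha>0$. Let $f$ have compact support and belong to $L^q$ for all $q<p$. The following are equivalent.*

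1. *$E_n(f)_q=O(n^{-s})$ for all $1<q<p$ and $0<s<\alpha$.*
2. *$|f|_{s,\tau}<\infty$ for all $0<s<\alpha$ and $1/\tau>s+1/p$.*

*The rates in (1) are attained with slopes that are powers of two.*

We next turn to the architecture of [2]. Its first hidden layer computes $\|x\|_2^2$ to any prescribed accuracy on the unit ball $\mathbb B^d$. We take this layer to be exact and leave the second layer free.

**Corollary 4.1.** *Suppose that $\kappa_n=n^{o(1)}$. Let $f\in C(\mathbb B^d)$, and let $N_n\in\mathcal S_n([-1,1])$ satisfy*

$$
\sup_{x\in\mathbb B^d}\big|f(x)-N_n(2\|x\|_2^2-1)\big|=O(n^{-\alpha}),\qquad \alpha>0.
$$

*Then $f(x)=g(2\|x\|_2^2-1)$, where $|g|_{s,1/s}<\infty$ for all $0<s<\alpha$.*

Indeed, a uniform limit of radial functions is radial, and Theorem 4.1 applies to its profile with $p=\infty$ and any $\gamma>0$.

**Remark 4.1.** These results fall short of a theory for all sigmoid nets in three respects. We do not know whether the dependence on $\delta$ can be removed. The logarithmic factors leave the endpoint indices undecided. Finally, only one hidden layer is free, and on a bounded interval its centers must lie in that interval and its slopes must be at least one.

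## 5. Stepping Stone: The Size of a Cluster of Neurons

Fix $r$ and a net as in Theorem 3.1. By merging identical neurons, and adding neurons with zero coefficient, one could change $\Lambda$; instead we simply allow the $z_j$ to repeat. Put

$$
K=C_0\log(2n/\delta),\qquad \rho=\frac1{Kn},\qquad \eta=\frac{\delta\rho}{10n},
$$

where $C_0$ is a large constant depending only on $r$. In particular $K\ge100$. In this section $C\ge1$ and $0<c\le1$ denote absolute constants, independent of $C_0$. The open upper half-plane is $\mathbb H$.

Join $j$ and $k$ if $h_j=h_k$ and $|b_j-b_k|\le\eta h_j$. The connected components are called *clusters*. For each cluster $B$, choose one of its poles $z_B=b_B+ih_B$. All centers of $B$ are within $\rho h_B/10$ of $b_B$. By the separation of slopes,

$$
|z_j-z_k|\ge\eta h_B\qquad(j\in B,\ k\notin B). \tag{5.1}
$$

This is the only place where that hypothesis is used.

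Let $D_B$ be the complex disc $|b-b_B|<\rho h_B$. The *size* of $B$ is

$$
s_B=\sup\Big\{\Big|\sum_{j\in B}c_j\psi(b_j)\Big|:\ \psi\text{ holomorphic on }D_B,\ |\psi|\le1\Big\}.
$$

It takes account of the cancellation inside $B$. Our task is to bound it in spite of the cancellation between clusters.

### 5.1. The weight

If $I=[-1,1]$, let $\omega(z)=1-\frac1\pi\arg\frac{z-1}{z+1}$ be the harmonic measure of $\mathbb R\setminus I$. If $I=\mathbb R$, let $\omega=0$. On $\overline{\mathbb H}\setminus\partial I$ define

$$
W(z)=K\sum_{j=1}^nG_j(z)+6Kn\,\omega(z),\qquad G_j(z)=\frac{\operatorname{Im}z}{|z-\bar z_j|}.
$$

**Theorem 5.1.** *For every real $x_0$ and every cluster $B$,*

$$
s_B\le e^{W(z_B)}\,\mu_B\,\mathcal MN(x_0),\qquad\text{where }\ \mu_B=\frac{|x_0-z_B|}{h_B}.
$$

The proof uses two properties of $W$: it increases along vertical lines, and it is an infimum of harmonic functions.

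**Lemma 5.1.**

*(a) We have $W\ge0$, $W(z_j)\ge K/2$ and $|\nabla W(z)|\le CKn/\operatorname{Im}z$. For $b\in I$, the function $y\mapsto W(b+iy)$ is nondecreasing. For real $x\notin I$, we have $W(x)\ge W(z_j)$ for all $j$.*

*(b) Let $z_*$ lie in $\mathbb H$ or in the interior of $I$. There is a holomorphic function $S$ on $\mathbb H$ with*

$$
\operatorname{Re}S\ge W,\qquad S(z_*)=W(z_*),\qquad |S'|\le CK\Lambda .
$$

*It continues across $\mathbb R\setminus\partial I$, with the same bound on $S'$, and its only possible singularities are the $\bar z_j$ and the endpoints of $I$.*

*(c) Let $z_*$ be one of the $z_j$. Put $h=\operatorname{Im}z_*$ and $m=\#\{j:|z_j-z_*|\le h/2\}$. Then*

$$
\operatorname{Re}S(z)\ge W(z)+cKm\qquad\text{if }|z-z_*|\ge h/8, \tag{5.2}
$$

$$
W(b+iy)\ge W(b+iy')+cKm\qquad\text{if }b\in I,\ |b+iy-z_*|\le h/4,\ 0<y'\le y/3. \tag{5.3}
$$

*Proof.* (a) We have $0\le G_j\le1$, $G_j(z_j)=1/2$, $|\nabla G_j|\le2/|z-\bar z_j|$, and

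$$
\partial_yG_j(b+iy)=\frac{(b-b_j)^2+h_j(y+h_j)}{|b+iy-\bar z_j|^3}>0. \tag{5.4}
$$

Suppose that $I=[-1,1]$. Then $\pi(1-\omega)$ is the angle subtended by $I$. Above a point of $I$ it decreases with the height. At $z_j$ it is at least $\arctan(2/\pi)>\pi/6$, because $h_j\le\pi$. Hence $W(z_j)\le6Kn$, which is the value of $W$ on $\mathbb R\setminus I$.

(b) Write $z-\bar z_j=h_je^{u+iv}$, with $u\ge0$ and $0<v<\pi$. The functions $u$ and $v$ are harmonic in $z$, and

$$
G_j=\sin v-e^{-u}
$$

is strictly concave in $(u,v)$. Its tangent plane at the point $(u_*,v_*)$ corresponding to $z_*$ is a harmonic majorant of $G_j$ that touches it at $z_*$. Up to a constant, this majorant is the real part of

$$
(e^{-u_*}-i\cos v_*)\log(z-\bar z_j).
$$

Sum over $j$ and multiply by $K$. Then add a holomorphic function with real part $6Kn\omega$, and a suitable imaginary constant.

(c) For each of the $m$ indices, $(u_*,v_*)$ lies in a fixed compact subset of $\mathbb R\times(0,\pi)$. If $|z-z_*|\ge h/8$, then $(u,v)$ is at distance at least $c$ from $(u_*,v_*)$. The gap between the tangent plane and $G_j$ is convex, and its Hessian is bounded below near $(u_*,v_*)$. So this gap is at least an absolute constant, which gives (5.2).

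For the same indices, (5.4) is at least $c/h$ on the segment from $b+iy/3$ to $b+iy$. All other terms of $W$ are nondecreasing, and (5.3) follows. ∎

### 5.2. Testing a cluster

The derivative of a neuron is a translate of

$$
k_h(t)=\frac\pi h\,\sigma'\Big(\frac{\pi t}h\Big).
$$

For a test function $\Phi$, put

$$
T_B\Phi(b)=\int_I\Phi(x)\,k_{h_B}(x-b)\,dx,\qquad b\in D_B.
$$

This is holomorphic in $b$, and

$$
\int_IN'\Phi=\sum_B\sum_{j\in B}c_j\,T_B\Phi(b_j). \tag{5.5}
$$

Let $L=\lceil C_1Kn\rceil$. Here $C_1\ge8$ is an absolute constant so large that $|\nabla W|\le1/h_B$ at height $2Lh_B$. Let $\Gamma_B$ be the union of

- the discs of radius $2\rho h_B$ about $b_B+i(2l+1)h_B$, for $1\le l<L$;
- the line $\mathbb R+2iLh_B$;
- the set $\mathbb R\setminus I$.

Let $\Gamma_B^+$ be $\Gamma_B$ together with the disc for $l=0$. Write $t=t_B(z)=|\operatorname{Re}z-b_B|/h_B$. Lemma 5.1(a) gives

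$$
W(z)\ge W(z_B)-C-t\qquad(z\in\Gamma_B^+). \tag{5.6}
$$

**Lemma 5.2.** *Let $\Phi$ be bounded and continuous on $\overline{\mathbb H}$ and holomorphic in $\mathbb H$. If $|\Phi|\le Ve^{3t}$ on $\Gamma_B$, then*

$$
|T_B\Phi(b)+2ih_B\Phi'(b+ih_B)|\le C(Kn)^2V\qquad(b\in D_B).
$$

*If the hypothesis holds on $\Gamma_B^+$, then also $|T_B\Phi(b)|\le C(Kn)^2V$.*

*Proof.* Write $h=h_B$. The kernel $k_h$ has period $2ih$, and its principal part at $ih$ is $-(h/\pi)(z-ih)^{-2}$. Moving the contour up gives

$$
T_B\Phi(b)=-2ih\sum_{l=0}^{L-1}\Phi'\big(b+i(2l+1)h\big)+\int_{\mathbb R}\Phi(x+2iLh)k_h(x-b)\,dx-\int_{\mathbb R\setminus I}\Phi(x)k_h(x-b)\,dx .
$$

By Cauchy's estimate, each term of the sum whose disc is covered by the hypothesis is at most $CV/\rho$. The two integrals are at most $CV$, since $|k_h(x-b)|\le Ch^{-1}e^{-\pi t}$ and $\pi>3$. ∎

A very steep neuron acts as a step. To keep its contribution small, we make the test functions vanish at its center. Given $z_*\in\mathbb H$ with $h_*=\operatorname{Im}z_*$, and a set $Z$ with $\partial I\subset Z\subset\partial I\cup\{b_1,\dots,b_n\}$, put

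$$
\beta(z)=\Big(\frac{h_*}{z-\bar z_*}\Big)^2\prod_{e\in Z}\frac{z-e}{z-e+ih_*/n}.
$$

Every factor has modulus at most one on $\overline{\mathbb H}$.

**Lemma 5.3.** *If $b_B\in Z$, then*

$$
|\beta(z)|\le Cn(L+t)\frac{h_B}{|z_B-\bar z_*|}\qquad(z\in\Gamma_B^+). \tag{5.7}
$$

*If every $j$ satisfies $b_j\in Z$ or $h_j\ge h_*/2$, then*

$$
|\beta'(x)|+\Lambda(x)|\beta(x)|\le\frac{Cn^2h_*}{|x-\bar z_*|^2}\qquad(x\in\mathbb R\setminus\partial I). \tag{5.8}
$$

*Proof.* Let $R=|z_B-\bar z_*|$. On $\Gamma_B^+$ we have $|z-b_B|\le(2L+t)h_B$. If $|z-\bar z_*|\ge R/2$, use $|\beta(z)|\le n|z-b_B|/|z-\bar z_*|$. Otherwise $(2L+t+1)h_B\ge|z-z_B|\ge R/2$, and (5.7) follows from $|\beta|\le1$.

For (5.8), note that on $\mathbb R$ the factor belonging to $e$ has derivative at most $n/h_*$ and modulus at most $n|x-e|/h_*$. ∎

### 5.3. Proof of Theorem 5.1

Let

$$
M=\max_B\frac{s_B\,e^{-W(z_B)}}{\mu_B},
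$$

and let $A$ be a cluster attaining this maximum. Put $z_*=z_A$ and $h=h_A$. Take $S$ and $m\ge1$ from Lemma 5.1, and take $\beta$ with $Z=\partial I\cup\{b_1,\dots,b_n\}$. Call a cluster $B$ *near* if $|z_B-z_*|\le h/4$. The poles $z_j$ of near clusters lie within $h/3$ of $z_*$, so there are at most $m$ of them.

*Step 1: a gain everywhere except at the lowest poles of near clusters.* We claim that

$$
\operatorname{Re}S(z)\ge W(z_B)+cKm-C-2t \tag{5.9}
$$

on $\Gamma_B$ for every $B$, and on $\Gamma_B^+$ if $B$ is not near.

If $|z-z_*|\ge h/8$, this follows from (5.2) and (5.6). This case includes all real $z$. It also includes the lowest disc of a cluster that is not near, since such a cluster has $h_B\le5|z_B-z_*|$.

Now let $z\in\Gamma_B$ with $|z-z_*|<h/8$. Let $w$ be the center of the disc containing $z$, or $w=b_B+2iLh_B$ if $z$ lies on the line. Then $W(z)\ge W(w)-C-t$ and $\operatorname{Im}w\ge3h_B$.

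- If $|w-z_*|\le h/4$, then (5.3) gives (5.9). This always happens when $z$ lies in a disc.
- Otherwise $z$ lies on the line and $|z-w|\ge h/8$. Since $2Lh_B\le9h/8$, we get $t\ge L/8\ge Km$. Then (5.6) gives (5.9).

*Step 2: interpolation at the remaining poles.* Let $\psi$ be holomorphic on $D_A$ with $|\psi|\le1$. On the disc $|z-z_*|<\rho h$, define $F$ by

$$
F(z_*)=0,\qquad -2ihF'(z)=e^{-W(z_*)}\psi(z-ih).
$$

Let $\Omega$ be the union of the discs of radius $\eta h/3$ about the poles $z_j$ of near clusters. By (5.1), the closed discs belonging to $A$ are disjoint from the others. Put $g=Fe^S/\beta$ on the discs of $A$, and $g=0$ on the others.

On the discs of $A$ we have $|F|\le e^{-W(z_*)}$, $|e^S|\le Ce^{W(z_*)}$ and $|\beta|\ge c$. Hence $|g|\le C$.

Use the variable $\zeta=(z-z_*)/(z-\bar z_*)$. Let $P(\zeta)=\prod_j(\zeta-\zeta(z_j))^2$, the product being over the indices in near clusters. Hermite's formula

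$$
q(\zeta)=\frac1{2\pi i}\int_{\zeta(\partial\Omega)}g(v)\,\frac{P(v)-P(\zeta)}{(v-\zeta)P(v)}\,dv
$$

gives a polynomial of degree less than $2m$ that has the same value and first derivative as $g$ at these poles. On the contour, $|v|\le1/3$ and $|P(v)|\ge(c\eta)^{2m}$. Therefore

$$
|q|\le Q:=(C/\eta)^{2m},\qquad |q'|\le2mQ\qquad\text{for }|\zeta|\le1.
$$

Set $\Phi=\beta e^{-S}q(\zeta)$. This function is bounded and continuous on $\overline{\mathbb H}$, and it vanishes on $\partial I$ and at infinity. By construction,

$$
-2ih\,\Phi'(z_j)=e^{-W(z_*)}\psi(b_j)\qquad(j\in A),
$$

and $\Phi'(z_j)=0$ for $j$ in every other near cluster.

*Step 3: comparison of the two sides of (5.5).* On $\mathbb R$ we have $|e^{-S}|\le e^{-cKm}$ by (5.2). With (5.8), this gives

$$
|\Phi'(x)|\le CKn^2Qe^{-cKm}\frac h{|x-\bar z_*|^2}.
$$

Put $d_A=|x_0-z_*|=\mu_Ah$. Then $d_A+|x-x_0|\le3\mu_A|x-\bar z_*|$, and so

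$$
\frac h{|x-\bar z_*|^2}\le9\mu_A\frac{d_A}{(d_A+|x-x_0|)^2}.
$$

Integration by parts yields

$$
\Big|\int_IN'\Phi\Big|=\Big|\int_IN\Phi'\Big|\le CKn^2Qe^{-cKm}\mu_A\,\mathcal MN(x_0). \tag{5.10}
$$

On the right of (5.5), the lowest poles of the near clusters contribute exactly

$$
e^{-W(z_*)}\sum_{j\in A}c_j\psi(b_j).
$$

By (5.7), (5.9) and Lemma 5.2, the remaining contribution of a cluster $B$ is at most

$$
C(Kn)^4Qe^{-cKm}\,s_Be^{-W(z_B)}\frac{h_B}{|z_B-\bar z_*|}.
$$

By the definition of $M$,

$$
s_Be^{-W(z_B)}\frac{h_B}{|z_B-\bar z_*|}\le M\frac{|x_0-z_B|}{|z_B-\bar z_*|}\le M(1+\mu_A)\le2M\mu_A.
$$

Sum over $B$, use (5.10), take the supremum over $\psi$, and divide by $\mu_A$. We obtain

$$
M\le C(Kn)^5Qe^{-cKm}\big(\mathcal MN(x_0)+M\big).
$$

Since $m\ge1$ and $1/\eta=10Kn^2/\delta$, the coefficient is at most $\big((CKn/\delta)^9e^{-cK}\big)^m$. This is at most $1/2$ when $C_0$ is large. Hence $M\le\mathcal MN(x_0)$. ∎

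## 6. Proofs

In the first proof, constants may depend on $r$.

**Proof of Theorem 3.1.** Fix an interior point $x_0$ of $I$, and put

$$
d=\frac1{\Lambda(x_0)},\qquad \ell=\frac dK .
$$

All poles of $N$, and the endpoints of $I$, are at distance at least $d$ from $x_0$. We must show that $|N^{(r)}(x_0)|\le C\ell^{-r}\mathcal MN(x_0)$.

*The test function.* Take $S$ from Lemma 5.1(b) at the point $x_0$. Then $S(x_0)=0$, and $|S'|\le C/\ell$ for $|z-x_0|\le d/2$. Take $\beta$ with base point $x_0+id$ and

$$
Z=\partial I\cup\{b_j:|b_j-x_0|\ge d/2\}.
$$

If $b_j\notin Z$, then $h_j\ge|z_j-x_0|/2\ge d/2$. So (5.8) holds. Moreover, for every cluster $B$,

$$
|\beta|\le Cn(L+t)/\mu_B\qquad\text{on }\Gamma_B^+. \tag{6.1}
$$

This follows from (5.7) if $b_B\in Z$, and from $\mu_B\le2$ otherwise. Also $c\le|\beta|\le C$ on the disc $|z-x_0|\le d/4$.

Define

$$
\chi(z)=\Big(\frac{id}{z-x_0+id}\Big)^K,\qquad \Psi=\beta\chi e^{-2S}.
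$$

Then $|\Psi|\le1$ on $\overline{\mathbb H}$, and $c\le|\Psi|\le C$ on the disc $|z-x_0|\le\ell/2$. We also have

$$
|\Psi'(x)|\le C/\ell\qquad(x\in\mathbb R\setminus\partial I). \tag{6.2}
$$

For $|x-x_0|\le d/8$, each of the three factors has derivative at most $C/\ell$. For $|x-x_0|\ge d/8$, (5.8) gives $|\Psi'|\le Cn^2|\chi|/\ell$. There $|\chi|\le(65/64)^{-K/2}\le n^{-2}$ if $C_0$ is large.

Let $\xi=(z-x_0)/(z-x_0+i\ell)$, so that $|\xi|\le1$ on $\overline{\mathbb H}$. Let $q$ be the Taylor polynomial of degree $r$, in the variable $\xi$, of $1/((1-\xi)^2\Psi)$ at $\xi=0$. By Cauchy's estimate its coefficients are bounded by $C$. Put

$$
\Phi(z)=\frac{\Psi(z)(1-\xi)^2q(\xi)}{(z-x_0)^r}.
$$

Then $\Phi-(z-x_0)^{-r}$ is holomorphic and bounded by $C\ell^{-r}$ on the disc $|z-x_0|\le\ell/2$.

Let $I^+$ be the path $I$ with a small semicircular detour above $x_0$. Since $N$ is real on $\mathbb R$, Cauchy's formula gives

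$$
\frac{\pi N^{(r)}(x_0)}{(r-1)!}=\int_IN'\operatorname{Im}\Phi-\operatorname{Im}\int_{I^+}N'\Phi . \tag{6.3}
$$

*The first integral.* Use Cauchy's estimate for $|x-x_0|\le\ell/4$, and (6.2) elsewhere. This gives

$$
|(\operatorname{Im}\Phi)'(x)|\le C\ell^{-r}\frac{\ell}{(\ell+|x-x_0|)^2}.
$$

The function $\Phi$ vanishes on $\partial I$ and at infinity. After integration by parts, the first integral is at most $C\ell^{-r}\mathcal MN(x_0)$.

*The second integral.* Formula (5.5) and Lemma 5.2 remain valid with $I^+$ in place of $I$. Indeed, the detour can be taken lower than every $h_B/2$, and the pole of $\Phi$ lies below it.

On $\Gamma_B^+$ we have $d\le C(L+t)|z-x_0|$. This is clear for $z\in\mathbb R\setminus I$. At the other points $\operatorname{Im}z\ge h_B/2$, and

$$
d\le|z_B-x_0|\le|z-x_0|+(2L+t+1)h_B .
$$

Together with (5.6) and (6.1), this gives

$$
|\Phi|\le CnL^{r+1}d^{-r}\mu_B^{-1}e^{-2W(z_B)}e^{3t}\qquad\text{on }\Gamma_B^+ .
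$$

Apply Lemma 5.2 and Theorem 5.1, and recall that $W(z_B)\ge K/2$. We get

$$
\Big|\int_{I^+}N'\Phi\Big|\le C(Kn)^{r+5}e^{-K/2}d^{-r}\mathcal MN(x_0)\le Cd^{-r}\mathcal MN(x_0),
$$

provided that $C_0\ge4(r+5)$. Since $d\ge\ell$, the theorem follows from (6.3). ∎

**Proof of Theorem 3.2.** We first show that

$$
|\{x:\Lambda(x)>\lambda\}|\le\frac{Cn\log(2n)}\lambda . \tag{6.4}
$$

The function $\Lambda$ is at most a sum of $3n$ terms $1/|x-e|$ with $e$ real. Remove the intervals $|x-e|\le1/\lambda$, whose total length is at most $6n/\lambda$. The terms with $|x-e|\ge6n/\lambda$ add up to at most $\lambda/2$. The remaining terms have integral at most $6n\log(6n)$. Chebyshev's inequality gives (6.4).

Let $r=\lfloor s\rfloor+1$. If $ru\Lambda(x)\le1/2$, then $\Lambda\le2\Lambda(x)$ on $[x,x+ru]$. Theorem 3.1 gives

$$
|\Delta_u^rN(x)|\le u^{r-1}\int_x^{x+ru}|N^{(r)}|\le C\big(Ku\Lambda(x)\big)^r\mathcal M\mathcal MN(x).
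$$

In all cases, $|\Delta_u^rN(x)|\le2^r\sum_{k=0}^r|N(x+ku)|$. By the maximal theorem, it follows that

$$
|\Delta_u^rN|\le C\min(1,Ku\Lambda)^r\,g_u,\qquad\text{where }\ \|g_u\|_p\le C\|N\|_p .
$$

Since $r/s>1$, (6.4) implies

$$
\int\min(1,Ku\Lambda)^{r/s}\le CKu\,n\log(2n).
$$

Hölder's inequality with $1/\tau=s+1/p$ now gives $\|\Delta_u^rN\|_\tau\le C(Ku\,n\log(2n))^s\|N\|_p$. ∎

**Proof of Theorem 4.1.** Choose $N_k\in\mathcal S_{2^k}(I)$ with $\|f-N_k\|_p\le C2^{-k\alpha}$. Put $U_0=N_0$ and $U_k=N_k-N_{k-1}$. Then $f=\sum_kU_k$ almost everywhere.

The net $U_k$ has at most $2^{k+1}$ neurons, and its slopes are $\kappa_{2^k}$-bit numbers. By Theorem 3.2,

$$
|U_k|_{s,\tau}\le C\big((k+1)^22^{k(1+\gamma)}\big)^s2^{-k\alpha}.
$$

This decays geometrically. Since $|\cdot|_{s,\tau}^{\min(1,\tau)}$ is countably subadditive, $|f|_{s,\tau}<\infty$. ∎

For the direct part of Theorem 4.2 we use the B-spline decomposition of DeVore and Popov [4].

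**Lemma 6.1 ([4]).** *Let $f\in L^\tau(\mathbb R)$ have compact support and $|f|_{s,\tau}<\infty$. Let $\varphi$ be a cardinal B-spline of any sufficiently large order. Then*

$$
f=\sum_{k\ge0}\sum_jf_{k,j}\,\varphi(2^k\cdot-j)\quad\text{in }L^\tau,\qquad \|(f_{k,j})_j\|_{\ell^\tau}\le C2^{-k(s-1/\tau)},
$$

*where all terms are supported in one bounded interval.*

**Lemma 6.2.** *Let $\varphi\in C^R(\mathbb R)$ have compact support, and let $1\le q<\infty$. For every $m\ge1$ there is a net $N$ with $m+2$ neurons of slope one such that $\|\varphi-N\|_{L^q(\mathbb R)}\le Cm^{-R}$.*

*Proof.* Put $y=\sigma(x)$. Then $\varphi(x)/(y(1-y))$ is a $C^R$ function of $y\in[0,1]$. By Jackson's theorem there is a polynomial $P$ of degree at most $m$ with

$$
|\varphi(x)-y(1-y)P(y)|\le Cm^{-R}y(1-y).
$$

For $k\ge1$, the derivative $\sigma^{(k)}$ is a polynomial in $y$ of degree $k+1$ that is divisible by $y(1-y)$. So $y(1-y)P(y)$ is a combination of $\sigma',\dots,\sigma^{(m+1)}$. Replace these derivatives by difference quotients with a small step $v$. This uses the $m+2$ neurons $\sigma(x+jv)$, $0\le j\le m+1$, and the quotients converge in $L^q(\mathbb R)$. ∎

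**Proof of Theorem 4.2.** Assume (1), and let $s<\alpha$ and $1/\tau>s+1/p$. Choose $1<q<p$ with $1/\tau_0:=s+1/q\le1/\tau$. Theorem 4.1, with $\gamma$ small, gives $|f|_{s,\tau_0}<\infty$. Since $f$ has compact support and $\tau\le\tau_0$, we get (2).

Assume (2), and fix $1<q<p$ and $s<\alpha$. Choose $\tau<q$ with

$$
s+\frac1p<\frac1\tau<s+\frac1q,
$$

and put $\theta=s+1/q-1/\tau$, so that $0<\theta<s$. Let $\varepsilon>0$. Apply Lemma 6.1 with $\varphi\in C^R$, where $R$ is chosen below.

Given $n\ge2$, keep all terms with $2^k\le n$. At each level with $n<2^k\le n^{s/\theta}$, keep the $n$ largest coefficients. The $L^q$ error at such a level is at most

$$
C2^{-k/q}\,n^{1/q-1/\tau}\,2^{-k(s-1/\tau)}=Cn^{-s}(n2^{-k})^\theta .
$$

Each higher level has norm at most $C2^{-k\theta}$. The total error is therefore $O(n^{-s})$.

We have kept $O(n\log n)$ terms. Their coefficients are $O(n^{\nu})$, where $\nu$ depends only on $s$, $\tau$ and $q$. In each term, replace $\varphi$ by the net of Lemma 6.2 with $m=\lceil n^\varepsilon\rceil$. If $R\varepsilon>\nu+s+2$, this adds an error $O(n^{-s})$.

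The resulting net has $O(n^{1+\varepsilon}\log n)$ neurons, and its slopes are powers of two. Since $s<\alpha$ and $\varepsilon>0$ are arbitrary, (1) follows. ∎
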